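# How accurate must the fit be in hypothesis testing for general network models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests for networks usually compare the adjacency matrix with a matrix of fitted edge probabilities. Fu, Hu and Keita (2024) proposed to justify such a test for all models at once, from the accuracy of the fit alone. They stated that an entrywise error of $o_p(n^{-1/4})$ and a trace condition suffice. We determine the accuracy that is needed, for dense networks with independent edges and for all tests that see only the network and the fit. The alternatives add a fixed number of hidden two-group splits, each of which moves the edge probabilities by order $n^{-1/2}$. If every split is below the Kesten–Stigum threshold and the fit may depend on the network, the critical error is $1/n$. With error $o(1/n)$, cycle counts attain the optimal power for a known null. With an error bound of larger order than $1/n$, no valid test has worst-case asymptotic power above its level. This holds even within an arbitrarily small fixed neighbourhood of any given dense model. The critical error jumps to $n^{-1/2}$ if the fit is independent of the network, or if one split exceeds the threshold. In particular, the $n^{-1/4}$ theorem is false, and any statistic that did satisfy it would have trivial worst-case power against splits below the threshold.

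**Key words:** Goodness-of-fit; Minimax lower bound; Network data; Noise sensitivity; Plug-in estimator; Stochastic block model

## 1 Introduction

Networks record relations among people, genes, firms and many other units. An undirected network on $n$ nodes is stored as a symmetric binary matrix $A$. Most statistical models take its edges to be independent, with a matrix $P$ of edge probabilities, and differ in the structure they impose on $P$. To check a model, one computes a fit $\hat P$ and asks whether $A-\hat P$ looks like noise.

Many tests follow this plan. For block models, Bickel and Sarkar (2016) and Lei (2016) used extreme eigenvalues of the standardized residual, and Hu et al. (2021) used a maximum deviation. Dong et al. (2020) and Wu and Hu (2024) used the trace of its cube. Jin et al. (2025) treated mixed membership models with signed triangle counts. They identified the dependence between $\hat P$ and the noise as a main obstacle, and designed a special estimator to get around it. Each of these results concerns particular estimators of particular models. Fu et al. (2024) proposed a general approach. Their Theorem 1 states that the cubic trace is asymptotically normal for any model and any estimator, provided that the entrywise error is $o_p(n^{-1/4})$ and a trace condition holds.

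A second line of work concerns power. Below the Kesten–Stigum threshold, hidden communities can be detected with nontrivial, but not full, power. The optimal tests are based on cycle counts (Banerjee, 2018; Banerjee and Ma, 2017); see El Alaoui et al. (2020) for Gaussian matrices. There the null model is known or has very few parameters. Moitra et al. (2016) studied adversarial changes to the edges, and Smirnov (2024) showed that data-dependent perturbations of a random sample are harder to detect than fixed ones. Balakrishnan et al. (2023) proved lower bounds for estimating functionals when a pilot fit, independent of the sample, is known only through its error.

In this article we ask how far the approach of Fu et al. (2024) can be taken, with their statistic or with any other. We consider dense networks, and alternatives in which the fit misses finitely many two-group splits. The strongest split has strength $\lambda_1$, and $\lambda_1=1$ is the Kesten–Stigum threshold. Table 1 gives the order of the entrywise error at which the minimax power falls from its value for a known null to the level of the test.

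**Table 1.** The critical entrywise error of the fit.

| | Fit may depend on $A$ | Fit independent of $A$ |
|---|---|---|
| $\lambda_1<1$ | $n^{-1}$ | $n^{-1/2}$ |
| $\lambda_1>1$ | $n^{-1/2}$ | $n^{-1/2}$ |

The main contribution is the lower bound in the upper left cell. It says that a fitting error can imitate a community signal about $\sqrt n$ times larger than itself, so well that no valid test can tell them apart. To our knowledge, no lower bound over all network tests was known for fits that reuse the data. The other cells follow from known techniques.

Section 2 describes the models and finds the exact sensitivity of the cubic trace. Section 3 states the results for general tests, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model and methods

### 2.1 Network models

We begin with notation. Matrices indexed by pairs of nodes are symmetric with zero diagonal. We identify them with vectors indexed by the $N=\binom n2$ dyads $e=\{i,j\}$. The largest absolute entry, the operator norm and the Frobenius norm are $\|\cdot\|_{\max}$, $\|\cdot\|$ and $\|\cdot\|_F$. A set $H$ of dyads is viewed as a graph without isolated vertices, and $x_H=\prod_{e\in H}x_e$. We write $\Phi$ for the standard normal distribution function, $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$, and $v(q)=q(1-q)$. For a matrix $Q$ with off-diagonal entries in $(0,1)$, the standardized residual is
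$$
Y(Q)_e=\frac{A_e-q_e}{\sqrt{v(q_e)}} .
$$

***Null model.*** Under $\mathbb P_P$, the $A_e$ are independent Bernoulli variables with means $p_e$.

**Assumption 1:** *The constants $\eta\in(0,1/2)$ and $w\in(0,\eta/2]$ are fixed. For each $n$, a baseline $P^0$ with $p^0_e\in[\eta,1-\eta]$ is given, and $P$ belongs to*
$$
\mathcal B=\{P:\|P-P^0\|_{\max}\le w\}.
$$

The baseline may be an Erdős–Rényi model, a block model, a $\beta$-model or any other dense model. The radius $w$ may be as small as we like.

***Hidden splits.*** For a finite list $\mu=(\mu_1,\dots,\mu_M)$ of positive numbers and a sign matrix $\sigma\in\{\pm1\}^{n\times M}$, put
$$
\theta_{ij}(\mu,\sigma)=\frac1{\sqrt n}\sum_{l=1}^M\mu_l\sigma_{il}\sigma_{jl},\qquad s_k(\mu)=\sum_{l=1}^M\mu_l^k .
$$
Fix $\lambda=(\lambda_1,\dots,\lambda_R)$ with $\lambda_1\ge\dots\ge\lambda_R>0$. Under the alternative, $\tau$ is a uniformly random $n\times R$ sign matrix, and the edge probabilities are
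$$
p_e^\tau=p_e+\sqrt{v(p_e)}\,\theta_e(\lambda,\tau). \tag{2.1}
$$
For constant $P$ and $R=1$, this is the symmetric two-block model.

***Plug-in tests.*** A test is a measurable function $\psi(A,Q)\in[0,1]$. It gives the probability of rejection when the network is $A$ and the fit is $Q$. It may depend on $P^0$, $w$, $\lambda$ and the error bound $\delta$. Define
$$
\operatorname{size}_\delta(\psi)=\sup_{P\in\mathcal B}\ \mathbb E_P\sup_{\|Q-P\|_{\max}\le\delta}\psi(A,Q),\qquad
\operatorname{size}^\circ_\delta(\psi)=\sup_{P\in\mathcal B}\ \sup_{\|Q-P\|_{\max}\le\delta}\mathbb E_P\,\psi(A,Q).
$$
Since $A$ takes finitely many values, the first quantity is the supremum of the type I error over all fits $\hat P(A)$ with error at most $\delta$. A theorem that assumes only an error bound must control it. The second quantity allows only fits that are independent of $A$.

Under the alternative the test receives the fit $P$, which is exact except that it misses the splits. The worst-case power is
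$$
\operatorname{pow}(\psi)=\inf_{P\in\mathcal B}\mathbb E_\tau\mathbb E_{P^\tau}\,\psi(A,P).
$$

### 2.2 The spectral statistic

The statistic of Fu et al. (2024) is
$$
T_n(Q)=\frac{\operatorname{tr}\{Y(Q)^3\}}{\sqrt6\,n^{3/2}} .
$$
Its sensitivity to the fit can be computed exactly. Let $c_P=\sqrt{3/\pi}\,N^{-1}\sum_ev(p_e)^{-1/2}$.

**Theorem 1:** *Suppose that Assumption 1 holds and $\delta_n=o(n^{-1/2})$. Under $\mathbb P_P$ we have $T_n(P)\rightsquigarrow N(0,1)$, and for either choice of sign,*
$$
\max_{\|Q-P\|_{\max}\le\delta_n}\pm\{T_n(Q)-T_n(P)\}=\{c_P+o_p(1)\}\,n\delta_n+o_p(1).
$$

**Remark 1.** Thus $T_n(\hat P)$ is asymptotically standard normal for all fits with error at most $\delta_n$ if and only if $n\delta_n\to0$. For $p_e\equiv1/2$, an error of $1.01/n$ already drives the worst-case size of the two-sided 5% test to one.

Fu et al. (2024) assume that $\|\hat P-P\|_{\max}=o_p(n^{-1/4})$ and $\operatorname{tr}(\Delta^3)=o_p(1)$, where $\Delta_e=(p_e-\hat p_e)/\sqrt{nv(p_e)}$. Every fit with error at most $n^{-3/4}$ meets both conditions, because $|\operatorname{tr}(\Delta^3)|\le\|\Delta\|_F^3=O(n^{-3/4})$. Yet such a fit can make $T_n$ of order $n^{1/4}$. Their Theorem 1 is therefore false as stated. Its proof conditions on $\hat P$ and then treats the edges as if they kept their unconditional law.

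## 3 Limits of general plug-in tests

One might hope that a better statistic avoids this problem. A test could smooth or round the fit, inspect it for signs of overfitting, or discard it in favour of $P^0$. Our main result shows that no such device works.

**Theorem 2:** *Suppose that Assumption 1 holds and $\lambda_1<1$. For every $\varepsilon>0$ there is a constant $C=C(\eta,w,\lambda,\varepsilon)$ such that, for all large $n$, every test satisfies*
$$
\operatorname{pow}(\psi)\le\operatorname{size}_{C/n}(\psi)+\varepsilon .
$$

**Remark 2.** Suppose that some statistic is asymptotically standard normal whenever $P\in\mathcal B$ and the conditions of Fu et al. (2024) hold. By Remark 1, the resulting level-$\alpha$ test has $\operatorname{size}_{n^{-3/4}}\to\alpha$. Its worst-case asymptotic power is then at most $\alpha$ whenever $\lambda_1<1$.

The loss can be almost total. Under (2.1) with $\lambda_1<1$, the statistic $T_n(P)$ converges to $N(s_3(\lambda)/\sqrt6,1)$. For twenty splits of strength $0.9$, its asymptotic power at level 5% exceeds $0.9999$.

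The usual argument, which places the alternative inside the tolerance region, stops at errors of order $n^{-1/2}$. Our proof has two other ingredients.

First, a test that tolerates errors much larger than $1/n$ can be replaced by a function on which each entry of the fit has very little influence. For a suitable random $P$, such a function learns nothing from the fit about low-degree statistics. This is the noise sensitivity principle of Benjamini et al. (1999); see Keller et al. (2014) for continuous variables. It reduces the problem to tests based on $A$ alone.

Second, we hide many very weak splits in $P$, under both hypotheses, so that the two laws of $A$ almost coincide. This adapts the moment-matching method of Lepski et al. (1999) to the strengths of the splits.

The lower bound is matched by tests based on the signed cycle counts
$$
Z_k(x)=n^{-k/2}\sum_{H\text{ a }k\text{-cycle}}x_H,\qquad k\ge3 .
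$$
Note that $T_n(Q)=\sqrt6\,Z_3(Y(Q))$. For $\lambda_1<1$, put $\omega_K^2=\sum_{k=3}^Ks_k(\lambda)^2/(2k)$ and $\omega=\lim_K\omega_K$.

**Algorithm 1** (cycle-count test). *Input:* $A$, the fit $\hat P$, the strengths $\lambda$, a length $K\ge3$ and a level $\alpha$.

1. Compute $Y(\hat P)$ and $S=\sum_{k=3}^Ks_k(\lambda)Z_k(Y(\hat P))$.
2. Reject if $S>\omega_Ku_{1-\alpha}$.

For $\alpha\in(0,1)$, let $\pi_n(\delta)$ be the supremum of $\operatorname{pow}(\psi)$ over tests with $\operatorname{size}_\delta(\psi)\le\alpha$. Define $\pi_n^\circ(\delta)$ in the same way from $\operatorname{size}_\delta^\circ$.

**Theorem 3:** *Suppose that Assumption 1 holds.*

*(i) If $\lambda_1<1$, then*
$$
\pi_n(\delta_n)\to\begin{cases}\Phi(\omega-u_{1-\alpha}),&n\delta_n\to0,\\ \alpha,&n\delta_n\to\infty,\end{cases}
\qquad
\pi_n^\circ(\delta_n)\to\begin{cases}\Phi(\omega-u_{1-\alpha}),&\sqrt n\,\delta_n\to0,\\ \alpha,&\sqrt n\,\delta_n\to\infty.\end{cases}
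$$

*(ii) If $\lambda_1>1$, then $\pi_n(\delta_n)$ and $\pi^\circ_n(\delta_n)$ both tend to $1$ if $\sqrt n\,\delta_n\to0$, and both tend to $\alpha$ if $\sqrt n\,\delta_n\to\infty$.*

**Remark 3.** The value $\Phi(\omega-u_{1-\alpha})$ is the optimal power when $P$ is known. The theorems concern guarantees based on the error alone, and the least favourable matrices in $\mathcal B$ have unstructured entries. They do not conflict with results such as those of Lei (2016) or Jin et al. (2025), which use the structure of the model and the form of the estimator.

## 4 Conclusion

For dense networks, a test justified only by the entrywise accuracy of a data-dependent fit needs accuracy of order $1/n$ to detect splits below the Kesten–Stigum threshold. This is the order of the error in estimating the single Erdős–Rényi parameter. Models with node parameters have errors of order at least $n^{-1/2}$. A general theory that covers them and keeps this power must assume more than an error bound.

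We have not treated sparse networks, the case $\lambda_1=1$, or the exact minimax power when $n\delta_n$ has a finite positive limit. It would also be useful to find the critical error when $P$ is known to have low rank.

## 5 Appendix

The constants $c,C>0$ may change from line to line. They never depend on $n$, $\delta$ or the test. Limits are proved along arbitrary sequences of matrices, so they are uniform over $\mathcal B$.

### 5.1 Results on cycle counts

The three lemmas in this section are versions of known results. The cycle expansion goes back to Aizenman et al. (1987) and Janson (1995), and the conditioned second moment follows Perry et al. (2018). We give proofs because we need several splits and entries with unequal laws.

Let the $x_e$ be independent and uniformly bounded, with mean zero and variance one. Write $Z_k=Z_k(x)$. Let $G_k\sim N(0,1/(2k))$, $k\ge3$, be independent. Let $\mathcal H$ be the Hilbert space of sequences $s=(s_k)_{k\ge3}$ with $\|s\|_{\mathcal H}^2=\sum_ks_k^2/(2k)<\infty$. For $s\in\mathcal H$ we have the $L^2$ expansion
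$$
\Lambda_s:=\exp\Big(\sum_ks_kG_k-\tfrac12\|s\|^2_{\mathcal H}\Big)=\sum_ms^m\,W_m(G).
$$
Here $m=(m_k)$ runs over finitely supported sequences of nonnegative integers, and $s^m=\prod_ks_k^{m_k}$. The polynomial $W_m(G)$ is the product over $k$ of the monic Hermite polynomials of degree $m_k$ for the law of $G_k$, divided by $\prod_km_k!$.

The variable $\Lambda_s$ is the likelihood ratio of the shift $G_k\mapsto G_k+s_k/(2k)$. Hence $\mathbb E|\Lambda_s-\Lambda_{s'}|\le\|s-s'\|_{\mathcal H}$.

A graph has *type* $m$ if it is a vertex-disjoint union of cycles, of which $m_k$ have length $k$. Put $|m|=\sum_kkm_k$ and $U_m=n^{-|m|/2}\sum_{H\text{ of type }m}x_H$.

**Lemma 1:** *For fixed $K$ and $m$, we have $(Z_3,\dots,Z_K)\rightsquigarrow(G_3,\dots,G_K)$ and $U_m-W_m(Z)\to0$ in $L^2$.*

*Proof.* Expand a product of finitely many variables $U_m$, having $t$ edges in total. A term has nonzero mean only if every edge in it occurs at least twice. The union of its graphs has minimum degree at least two, so it has no more vertices than edges, and at most $t/2$ edges.

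Terms with fewer than $t/2$ vertices contribute $O(n^{-1/2})$. In every other term the union consists of disjoint cycles, each belonging to exactly two factors, and the mean of the term is one. There are $\{1+o(1)\}n^k/(2k)$ cycles of length $k$.

The limit is thus a sum over pairings of equally long cycles from different factors. Each pair has weight $1/(2k)$, and each factor is divided by $\prod_km_k!$. By Wick's formula, this is the corresponding mixed moment of the $W_m(G)$. Each $Z_k$ is one of the $U_m$, so the first claim follows by the method of moments. Expanding $\{U_m-W_m(Z)\}^2$ gives the second. ∎

Fix $\gamma>1$, and call an $n\times M$ sign matrix *regular* if $\|\sigma\|^2\le\gamma n$. For fixed $M$, Hoeffding's inequality for the entries of $\sigma^\top\sigma$ shows that a uniform sign matrix is regular with probability $1-O(e^{-cn})$.

**Lemma 2:** *Let $\sigma,\tilde\sigma$ be independent and uniform on the regular matrices. If $t>0$ and $t\gamma\max_l\mu_l^2<1$, then*
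$$
\mathbb E\exp\Big\{t\sum_e\theta_e(\mu,\sigma)\theta_e(\mu,\tilde\sigma)\Big\}\le C .
$$

*Proof.* Put $a=t\max_l\mu_l^2/n$. The exponent is at most $(a/2)\|\tilde\sigma^\top\sigma\|_F^2$. At the cost of a factor two, we may take $\sigma$ to be uniform on all sign matrices. For one of its columns $\xi$ and $g\sim N(0,I_M)$,
$$
\mathbb E_\xi e^{a\|\tilde\sigma^\top\xi\|^2/2}=\mathbb E_g\mathbb E_\xi e^{\sqrt a\,\xi^\top\tilde\sigma g}\le\mathbb E_ge^{a\|\tilde\sigma g\|^2/2}\le(1-a\gamma n)^{-M/2}.
$$
The $M$ columns are independent, and the claim follows. ∎

For a list $\mu$ with entries in $(0,1)$, write $s(\mu)=(s_k(\mu))_{k\ge3}\in\mathcal H$. With $\sigma$ uniform on all sign matrices, put
$$
L_\mu=\mathbb E_\sigma\prod_e\{1+\theta_e(\mu,\sigma)x_e\}.
$$

**Lemma 3:** *For any two such lists $\mu$ and $\nu$, the variables $L_\mu$ and $L_\nu$ are uniformly integrable, and*
$$
(Z_3,\dots,Z_K,L_\mu,L_\nu)\rightsquigarrow(G_3,\dots,G_K,\Lambda_{s(\mu)},\Lambda_{s(\nu)}).
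$$
*In particular, $\limsup_n\mathbb E|L_\mu-L_\nu|\le\|s(\mu)-s(\nu)\|_{\mathcal H}$.*

*Proof.* Choose $1<\gamma<1/\max_l\mu_l$. For large $n$, each product in $L_\mu$ is a probability density. Conditioning $\sigma$ to be regular therefore changes $L_\mu$ by $o(1)$ in $L^1$.

After conditioning, $L_\mu=\sum_Ha_Hx_H$ with $a_H=\mathbb E\theta_H$. Lemma 2 gives
$$
\sum_H\gamma^{|H|}a_H^2=\mathbb E\prod_e\{1+\gamma\theta_e(\mu,\sigma)\theta_e(\mu,\tilde\sigma)\}\le C .
$$
This proves uniform integrability. It also shows that the terms with $|H|>D$ have squared $L^2$ norm at most $C\gamma^{-D}$.

For $|H|\le D$, conditioning changes $a_H$ by $O(e^{-cn})$, so we may ignore it. Then $a_H=0$ if $H$ has a vertex of degree one, and $a_H=n^{-|m|/2}s(\mu)^m$ if $H$ has type $m$. Every other $H$ has fewer vertices than edges, and $a_H=O(n^{-|H|/2})$. These graphs contribute $O(1/n)$ to the squared norm.

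The terms with $|H|\le D$ thus sum to $\sum_{|m|\le D}s(\mu)^mU_m+o(1)$ in $L^2$. The same holds for $\nu$. Apply Lemma 1 and let $D\to\infty$. ∎

### 5.2 Proof of Theorem 1

The limit of $T_n(P)$ follows from Lemma 1. Write $Y=Y(P)$ and $E=Y(Q)-Y$. Uniformly in $Q$, we have $\|E\|_F\le Cn\delta_n$. We also have $\|Y\|=O_p(\sqrt n)$. Therefore
$$
n^{-3/2}|\operatorname{tr}(YE^2)|=O_p(n\delta_n^2)=o_p(1),\qquad n^{-3/2}|\operatorname{tr}(E^3)|\le(C\sqrt n\,\delta_n)^3=o(1).
$$
Taylor's formula gives $E_e=-d_e(q_e-p_e)+O(\delta_n^2)$, where
$$
d_e=\frac1{2\sqrt{v(p_e)}}\Big(\frac{A_e}{p_e}+\frac{1-A_e}{1-p_e}\Big)>0,\qquad\mathbb Ed_e=v(p_e)^{-1/2}.
$$
Since $\sum_e|(Y^2)_e|=O_p(n^{5/2})$, we obtain, uniformly in $Q$,
$$
T_n(Q)-T_n(P)=-\sqrt6\,n^{-3/2}\sum_ed_e(Y^2)_e(q_e-p_e)+o_p(1).
$$
The extreme values of the first term are $\pm\sqrt6\,n^{-3/2}\delta_nV$, where $V=\sum_ed_e|(Y^2)_e|$.

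The entry $(Y^2)_e$ is independent of $d_e$, and it is a sum of $n-2$ independent bounded variables with mean zero and variance one. Hence
$$
\mathbb EV=\{1+o(1)\}\sqrt{2n/\pi}\,\sum_ev(p_e)^{-1/2}.
$$
Changing one edge changes $V$ by $O(n)$. The Efron–Stein inequality gives $\operatorname{var}(V)=O(n^4)=o\{(\mathbb EV)^2\}$, and the theorem follows. ∎

### 5.3 Proof of Theorem 2

We need two more lemmas. The first says that very weak splits, placed under both hypotheses, can make up for any change in the cycle counts.

**Lemma 4:** *Let $b\in(0,1)$, $s^*\in\mathcal H$ and $\varepsilon>0$. There are finite lists $\mu,\nu$ with entries in $(0,b)$ such that $\|s(\mu)-s(\nu)-s^*\|_{\mathcal H}\le\varepsilon$.*

*Proof.* The differences $s(\mu)-s(\nu)$ form an additive group. Let $\mathcal G$ be its closure in $\mathcal H$. The curve $f(t)=(t^k)_{k\ge3}$ is differentiable in $\mathcal H$ on $(0,1)$. For $t\in(0,b)$ and real $a$,
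$$
j\{f(t+a/j)-f(t)\}\to af'(t)\qquad\text{as the integer }j\to\infty .
$$
Thus $\mathcal G$ contains the closed linear span of the vectors $f'(t)$, $0<t<b$. If $z\in\mathcal H$ is orthogonal to all of them, the power series $\sum_kz_kt^{k-1}$ vanishes on $(0,b)$, and so $z=0$. Hence $\mathcal G=\mathcal H$. ∎

The second lemma is the form of noise sensitivity that we need. Let $(A_e,q_e)$ be independent pairs with $A_e\in\{0,1\}$. Suppose that, given $A_e$, the variable $q_e$ has a density that is supported on an interval $J_e$ and is at least one there. Let $g_{e,1},g_{e,2},g_{e,3}$ be centered orthonormal functions of $(A_e,q_e)$, bounded by $B_0\ge1$. A *polynomial of degree $D$* is a sum $F=\sum_{|H|\le D}F_H$, where $F_H$ is a linear combination of products $\prod_{e\in H}g_{e,l_e}$.

**Lemma 5:** *Let $F$ be a polynomial of degree $D$ with $\sum_{H\ni e}\mathbb EF_H^2\le C_0/N$ for every $e$. Let $\phi(A,Q)\in[0,1]$ satisfy $|\phi(A,Q)-\phi(A,Q')|\le\|Q-Q'\|_{\max}/\delta$. Then*
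$$
\big|\mathbb E[\phi\,\{F-\mathbb E(F\mid A)\}]\big|\le C(n\delta)^{-1/2},
$$
*where $C$ depends only on $B_0$, $D$ and $C_0$.*

*Proof.* We use a version of Bonami's inequality (O'Donnell, 2014, Chapter 9). Every polynomial $F$ of degree $D$ satisfies
$$
\|F\|_4^2\le(12B_0^2)^D\|F\|_2^2 . \tag{5.1}
$$
To see this, fix $e$ and write $F=F_{e,0}+V$ with $V=\sum_{l=1}^3g_{e,l}F_{e,l}$, where the $F_{e,l}$ do not involve $e$. Since $\mathbb EF_{e,0}^3V=0$, expanding the fourth power gives
$$
\|F\|_4^2\le\|F_{e,0}\|_4^2+4\|V\|_4^2\le\|F_{e,0}\|_4^2+12B_0^2\sum_{l=1}^3\|F_{e,l}\|_4^2 .
$$
Induction on the number of dyads proves (5.1).

Order the dyads, and reveal the $q_e$ one at a time after $A$. By independence, the martingale decomposition is
$$
F-\mathbb E(F\mid A)=\sum_{l=1}^3\sum_e\bar g_{e,l}\,b_{e,l},
$$
where
$$
\bar g_{e,l}=g_{e,l}-\mathbb E(g_{e,l}\mid A_e),\qquad b_{e,l}=\mathbb E\{F_{e,l}\mid A,(q_f)_{f<e}\}.
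$$
The hypothesis gives $\mathbb EF_{e,l}^2\le C_0/N$. By (5.1) and Jensen's inequality, $\mathbb Eb_{e,l}^4\le C/N^2$.

Fix $l$ and drop it from the notation. For $t>0$, put $b_e'=b_e\,I[|b_e|\le t/\sqrt N]$ and $b_e''=b_e-b_e'$. The terms $\bar g_eb_e''$ are martingale differences, so
$$
\Big|\mathbb E\Big(\phi\sum_e\bar g_eb_e''\Big)\Big|^2\le4B_0^2\sum_e\mathbb E(b_e'')^2\le4B_0^2\sum_e\frac N{t^2}\,\mathbb Eb_e^4\le\frac C{t^2}.
$$

For the bounded part, condition on all variables except $q_e$. Then $b_e'$ is fixed and $\bar g_e$ has mean zero. The oscillation of $\phi$ in $q_e$ is at most $\int_{J_e}|\partial_e\phi|\,dq_e$. This is at most the conditional mean of $|\partial_e\phi|$, because the density is at least one. Hence
$$
|\mathbb E(\phi\,\bar g_eb_e')|\le\frac{2B_0t}{\sqrt N}\,\mathbb E|\partial_e\phi| .
$$
By Rademacher's theorem and the Lipschitz condition, $\sum_e|\partial_e\phi|\le1/\delta$ almost everywhere. The two parts together are at most $C/t+Ct/(n\delta)$. Take $t=\sqrt{n\delta}$. ∎

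We now prove the theorem.

*Step 1: a Lipschitz envelope.* Given a test $\psi$ and $\delta>0$, put
$$
\phi(A,Q)=\sup_{Q'}\{\psi(A,Q')-\|Q'-Q\|_{\max}/\delta\}.
$$
This function satisfies the Lipschitz condition of Lemma 5. The terms with $\|Q'-Q\|_{\max}>\delta$ are negative, so
$$
\psi(A,Q)\le\phi(A,Q)\le\sup_{\|Q'-Q\|_{\max}\le\delta}\psi(A,Q'). \tag{5.2}
$$

*Step 2: a reference law.* Put $\kappa=1-w^2/2$. On $[\eta/2,1-\eta/2]$, the second derivative of $\sqrt v$ lies between $-C$ and $-2$. If $q$ is uniform on $[p_e^0-r,p_e^0+r]$ with $r\le w$, it follows that
$$
1-Cr^2\le\mathbb E\sqrt{v(q)/v(p_e^0)}\le1-2r^2/3 .
$$
So there is $w_e\in[cw,w]$ for which this expectation equals $\kappa$.

Under the reference law, the pairs $(A_e,q_e)$ are independent, $q_e$ is uniform on $J_e=[p^0_e-w_e,p^0_e+w_e]$, and $A_e$ is Bernoulli with mean $q_e$. Then $Q=(q_e)\in\mathcal B$. The conditional density of $q_e$ given $A_e$ is at least $1/(4w_e)\ge1$ on $J_e$. In the rest of the proof, $\mathbb E$ refers to this law.

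The functions $1$, $q$ and $\sqrt{v(q)}$ are linearly independent on $J_e$. Hence there is a linear combination $h_e=h_e(q_e)$ of them with
$$
\mathbb Eh_e=0,\qquad\mathbb E(h_eq_e)=\sqrt{v(p_e^0)},\qquad\mathbb E\{h_e\sqrt{v(q_e)}\}=0 .
$$
Their Gram matrix is continuous in $(p_e^0,w_e)$, which ranges over a compact set. Therefore $|h_e|\le B$ for some $B=B(\eta,w)\ge1$.

Put $x_e=Y(P^0)_e$ and $y_e=Y(Q)_e$. The $x_e$ have mean zero and variance one, and every centered function of $A_e$ is a multiple of $x_e$. Computing inner products with $x_e$ gives
$$
\mathbb E(h_e\mid A_e)=x_e,\qquad\mathbb E(y_e\mid A_e)=\kappa x_e,\qquad\mathbb E(h_ey_e\mid A_e)=0 . \tag{5.3}
$$
In particular, $I_e:=\mathbb Eh_e^2$ lies in $[1,B^2]$. We have $\mathbb E(y_e\mid q_e)=0$ and $\mathbb E(y_e^2\mid q_e)=1$. Thus $h_e/\sqrt{I_e}$, $y_e$ and $h_ey_e/\sqrt{I_e}$ are centered, orthonormal and uniformly bounded. These are the functions $g_{e,l}$ in Lemma 5.

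*Step 3: the two hypotheses.* By Lemma 4, choose lists $\mu$ and $\nu$ with entries in $(0,1/(2B))$ such that
$$
\|s(\mu)-s(\nu)-s(\kappa\lambda)\|_{\mathcal H}\le\varepsilon/4 . \tag{5.4}
$$
Fix $1<\gamma<\min(2,1/\lambda_1)$. Let the sign matrices below be independent and uniform on the regular matrices, and define
$$
L^{(0)}=\mathbb E_\sigma\prod_e\{1+\theta_e(\mu,\sigma)h_e\},\qquad
L^{(1)}=\mathbb E_{\sigma,\tau}\prod_e\{1+\theta_e(\nu,\sigma)h_e\}\{1+\theta_e(\lambda,\tau)y_e\}.
$$
For large $n$, both are probability densities with respect to the reference law.

Under $L^{(0)}$, the matrix $Q$ is random in $\mathcal B$, and $A$ has law $\mathbb P_Q$ given $Q$. Under $L^{(1)}$, the matrix $Q\in\mathcal B$ is independent of $\tau$, and $A$ has law $\mathbb P_{Q^\tau}$ given both. Conditioning $\tau$ to be regular costs $o(1)$ in total variation. Hence (5.2) gives
$$
\mathbb E(\phi L^{(0)})\le\operatorname{size}_\delta(\psi),\qquad\mathbb E(\phi L^{(1)})\ge\operatorname{pow}(\psi)-o(1). \tag{5.5}
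$$

By (5.3), and up to $o(1)$ in $L^1$, the conditional means of $L^{(0)}$ and $L^{(1)}$ given $A$ are $L_\mu$ and $L_{(\nu,\kappa\lambda)}$. Here $(\nu,\kappa\lambda)$ is the concatenated list. Lemma 3 and (5.4) yield
$$
\mathbb E\big|\mathbb E(L^{(1)}-L^{(0)}\mid A)\big|\le\varepsilon/4+o(1). \tag{5.6}
$$

*Step 4: the fit carries no usable information.* Let $L=L^{(1)}$. The argument for $L^{(0)}$ is the same, with $\mu$ in place of $\nu$ and no splits $\lambda$. Write $\theta_e=\theta_e(\nu,\sigma)$ and $\vartheta_e=\theta_e(\lambda,\tau)$, and mark independent copies by tildes. Then $L=\sum_HF_H$, where
$$
F_H=\mathbb E_{\sigma,\tau}\prod_{e\in H}(\theta_eh_e+\vartheta_ey_e+\theta_e\vartheta_eh_ey_e).
$$
These components are orthogonal, and
$$
\mathbb EF_H^2=\mathbb E\prod_{e\in H}\big(I_e\theta_e\tilde\theta_e+\vartheta_e\tilde\vartheta_e+I_e\theta_e\tilde\theta_e\vartheta_e\tilde\vartheta_e\big).
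$$
When this product is expanded, each term is a product of factors $I_e$ and the square of an expectation. Replacing every $I_e$ by $B^2$ therefore gives an upper bound $\beta_H$, which is invariant under relabelling of the nodes.

The third term in each factor is $O(n^{-2})$. By Lemma 2, for large $n$,
$$
\sum_H\gamma^{|H|}\beta_H\le C\,\mathbb E\exp\Big(\gamma B^2\sum_e\theta_e\tilde\theta_e\Big)\,\mathbb E\exp\Big(\gamma\sum_e\vartheta_e\tilde\vartheta_e\Big)\le C .
$$
The lemma applies because $\gamma^2B^2\max_l\nu_l^2<1$ and $\gamma^2\lambda_1^2<1$.

Let $F=\sum_{|H|\le D}F_H$. We obtain $\|L-F\|_2^2\le C\gamma^{-D}$. By the invariance of $\beta_H$, every dyad $e$ satisfies
$$
\sum_{H\ni e}\mathbb EF_H^2\le\sum_{H\ni e}\beta_H=\frac1N\sum_H|H|\beta_H\le\frac CN .
$$
Choose $D$ so that $\|L-F\|_2\le\varepsilon/8$. Lemma 5 gives
$$
\big|\mathbb E[\phi\,\{L-\mathbb E(L\mid A)\}]\big|\le\varepsilon/8+C(n\delta)^{-1/2}. \tag{5.7}
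$$

*Step 5: conclusion.* Combine (5.5) and (5.6) with (5.7) for both densities. This gives
$$
\operatorname{pow}(\psi)-\operatorname{size}_\delta(\psi)\le\varepsilon/2+C(n\delta)^{-1/2}+o(1).
$$
Neither $C$ nor the $o(1)$ term depends on $\psi$ or $\delta$. Take $n\delta$ to be a sufficiently large constant. ∎

### 5.4 Proof of Theorem 3

The constant test shows that $\alpha\le\pi_n\le\pi_n^\circ$. A test whose size is $\alpha+o(1)$ can be multiplied by $1-o(1)$ to have size at most $\alpha$.

*Large errors.* If $\lambda_1<1$ and $n\delta_n\to\infty$, Theorem 2 gives $\pi_n(\delta_n)\to\alpha$.

Now let $\lambda$ be arbitrary and $\sqrt n\,\delta_n\to\infty$. Take $P=P^0$. For large $n$, every $P^\tau$ lies in $\mathcal B$ and within $\delta_n$ of $P$. Hence $\operatorname{pow}(\psi)\le\operatorname{size}^\circ_{\delta_n}(\psi)$.

*Small errors, $\lambda_1<1$.* Put $x=Y(P)$. The likelihood ratio of (2.1) with respect to $\mathbb P_P$ is $L_\lambda$. By Lemma 3 and the Neyman–Pearson lemma, $\limsup_n\pi_n^\circ\le\Phi(\omega-u_{1-\alpha})$.

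Lemma 3 also shows that, under the alternative, the $Z_k(x)$ converge jointly to $G_k+s_k(\lambda)/(2k)$. This proves the limit quoted in Remark 2. It also shows that Algorithm 1 has asymptotic power $\Phi(\omega_K-u_{1-\alpha})$. Since $K$ is arbitrary, it remains to show that replacing $P$ by the fit changes each $Z_k$ by $o_p(1)$ under the null.

Suppose first that $n\delta_n\to0$. Let $E=Y(Q)-x$, so that $\|E\|_{\max}\le C\delta_n$. Then
$$
Z_k(Y(Q))-Z_k(x)=n^{-k/2}\sum_{S\ne\emptyset}E_S\sum_{H\supseteq S}x_{H\setminus S},
$$
where $H$ runs over the $k$-cycles. Consider the sets $S$ with $j$ edges and $r\le2j$ vertices. There are $O(n^r)$ of them. For each one, the inner sum has $O(n^{k-r})$ orthonormal terms and does not involve $Q$. The expected supremum over $Q$ of their total absolute contribution is therefore
$$
O(\delta_n^jn^{r/2})=O\{(n\delta_n)^j\}=o(1).
$$

Suppose next that $\sqrt n\,\delta_n\to0$ and $Q$ is nonrandom. Then $Y(Q)_e=\{1+O(\delta_n)\}x_e+O(\delta_n)$, with nonrandom coefficients. Expand $Z_k(Y(Q))-Z_k(x)$ in the orthonormal monomials $x_S$. The $k$-cycles contribute $O(\delta_n^2)$ to the second moment.

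A proper subgraph $S$ of a $k$-cycle has $k-j$ edges, for some $j\ge1$, and $r\ge k-j$ vertices. Its coefficient is $O(\delta_n^jn^{k/2-r})$. The $O(n^r)$ such graphs contribute
$$
O(\delta_n^{2j}n^{k-r})=O\{(n\delta_n^2)^j\}=o(1).
$$
This proves (i).

*Small errors, $\lambda_1>1$.* We use the following consequence of Knowles and Yin (2013). Let $X$ be symmetric with independent, centered and uniformly bounded entries on and above the diagonal, with variance one off the diagonal. Let $z$ be a nonrandom unit vector. Then, in probability, the largest eigenvalue of $X/\sqrt n$ tends to $2$, and that of $X/\sqrt n+\lambda_1zz^\top$ tends to $\lambda_1+1/\lambda_1$. The diagonal of $X/\sqrt n$ has norm $O(n^{-1/2})$ and does not affect these limits.

Reject when the largest eigenvalue of $Y(Q)/\sqrt n$ exceeds a fixed number in $(2,\lambda_1+1/\lambda_1)$. Since $\|Y(Q)-Y(P)\|/\sqrt n\le C\sqrt n\,\delta_n\to0$, we have $\operatorname{size}_{\delta_n}\to0$.

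Under the alternative, given $\tau$,
$$
Y(P)_e=\{1+O(n^{-1/2})\}Y(P^\tau)_e+\theta_e(\lambda,\tau),
$$
with nonrandom $O(n^{-1/2})$ terms. These terms produce a matrix with independent centered entries of size $O(n^{-1/2})$, whose norm is $O_p(1)$. Thus, up to $o_p(1)$ in operator norm,
$$
\frac{Y(P)}{\sqrt n}=\frac{Y(P^\tau)}{\sqrt n}+\frac1n\sum_{l=1}^R\lambda_l\tau_{\cdot l}\tau_{\cdot l}^\top .
$$
The terms with $l\ge2$ are positive semidefinite. The largest eigenvalue is therefore at least $\lambda_1+1/\lambda_1-o_p(1)$, and the power tends to one. This proves (ii). ∎

## References

Aizenman, M., J. L. Lebowitz, and D. Ruelle (1987), Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Communications in Mathematical Physics*, 112, 3–20.

Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023), The fundamental limits of structure-agnostic functional estimation, arXiv:2305.04116.

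Banerjee, D. (2018), Contiguity and non-reconstruction results for planted partition models: the dense case, *Electronic Journal of Probability*, 23.

Banerjee, D., and Z. Ma (2017), Optimal hypothesis testing for stochastic block models with growing degrees, arXiv:1705.05305.

Benjamini, I., G. Kalai, and O. Schramm (1999), Noise sensitivity of Boolean functions and applications to percolation, *Publications Mathématiques de l'IHÉS*, 90, 5–43.

Bickel, P., and P. Sarkar (2016), Hypothesis testing for automated community detection in networks, *Journal of the Royal Statistical Society: Series B*, 78, 253–273.

Dong, Z., S. Wang, and Q. Liu (2020), Spectral based hypothesis testing for community detection in complex networks, *Information Sciences*, 512, 1360–1371.

El Alaoui, A., F. Krzakala, and M. I. Jordan (2020), Fundamental limits of detection in the spiked Wigner model, *The Annals of Statistics*, 48, 863–885.

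Fu, K., J. Hu, and S. Keita (2024), Hypothesis testing for general network models, arXiv:2408.04213.

Hu, J., J. Zhang, H. Qin, T. Yan, and J. Zhu (2021), Using maximum entry-wise deviation to test the goodness of fit for stochastic block models, *Journal of the American Statistical Association*, 116, 1373–1382.

Janson, S. (1995), Random regular graphs: asymptotic distributions and contiguity, *Combinatorics, Probability and Computing*, 4, 369–405.

Jin, J., Z. T. Ke, J. Tang, and J. Wang (2025), Network goodness-of-fit for the block-model family, arXiv:2502.08609.

Keller, N., E. Mossel, and A. Sen (2014), Geometric influences II: correlation inequalities and noise sensitivity, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 1121–1139.

Knowles, A., and J. Yin (2013), The isotropic semicircle law and deformation of Wigner matrices, *Communications on Pure and Applied Mathematics*, 66, 1663–1749.

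Lei, J. (2016), A goodness-of-fit test for stochastic block models, *The Annals of Statistics*, 44, 401–424.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999), On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields*, 113, 221–253.

Moitra, A., W. Perry, and A. S. Wein (2016), How robust are reconstruction thresholds for community detection?, *Proceedings of the 48th ACM Symposium on Theory of Computing*, 828–841.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018), Optimality and sub-optimality of PCA I: spiked random matrix models, *The Annals of Statistics*, 46, 2416–2451.

Smirnov, G. (2024), Detecting adversarial attacks on random samples, arXiv:2408.06166.

Wu, Q., and J. Hu (2024), A spectral based goodness-of-fit test for stochastic block models, *Statistics and Probability Letters*, 209, 110104.
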